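# On the Complexity of Constrained Input Selections under Restricted Total Unimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the selection of a cheapest subset of given inputs that ensures structural controllability, with or without a cardinality bound. Zhang, Xia, Liu and Sun proposed a tractability condition called restricted total unimodularity: the incidence matrix between source components and inputs remains totally unimodular when a row of ones is appended. We ask what this extra row gains over ordinary total unimodularity. We first show that the problems remain NP-hard. However, the row forces a graph structure on the non-redundant source components, in which each input actuates a path whose internal vertices have degree two. This yields a randomized algorithm that solves both problems in time $2^\delta\,\mathrm{poly}(n,m,c_{\max})$ for $n$ states, $m$ inputs and non-negative integer costs at most $c_{\max}$. Here $\delta$ is the generic rank added to the state matrix by the inputs shared between source components. The base $2$ is optimal under the randomized Set Cover Conjecture. Under ordinary total unimodularity, the problems are W[1]-hard in $\delta$ even with unit costs. The algorithm extends to switched systems.

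**Keywords:** Structural controllability, input selection, switched system, total unimodularity, parameterized complexity

## 1. Introduction

Choosing actuators that make a large network controllable is a basic design problem. When the system matrices are known numerically, it is closely related to set multicover [1]. This paper concerns structural controllability [2, 3], for which only their zero patterns are known.

The difficulty depends on which inputs are available. If inputs can be designed freely, their minimum number is given by a maximum matching [4]. If each input actuates one state, matching and matroid intersection algorithms apply [5, 6, 7]. For an arbitrary prescribed set of inputs, the problem is NP-hard [8], and an approximation algorithm is given in [9].

Zhang, Xia, Liu and Sun [10] sought tractable cases through the incidence matrix $w$ between the source strongly connected components (source-SCCs) and the inputs. They solved the problem by linear programming (LP) when no input actuates two source-SCCs, which they call the SSSI constraint. They then introduced restricted total unimodularity, which requires $w$ to remain totally unimodular (TU) after a row of ones is appended. Its graphical meaning was left open.

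The extra row is natural when the number of inputs is bounded. We ask whether it also helps to reconcile the two requirements of controllability, namely reaching every source-SCC and attaining full generic rank.

**Main contributions:** Let $d$ be the generic rank deficiency of the state matrix. Let $\delta\le d$ be the generic rank added to it by the inputs shared between source-SCCs (Definition 2). For unit costs we obtain the two middle rows of the following table.

| Condition on $w$ | Complexity |
|---|---|
| SSSI | polynomial [10]; here $\delta=0$ |
| restricted TU | NP-hard, but solvable in randomized time $2^\delta\,\mathrm{poly}(n,m)$ |
| TU | W[1]-hard in $d$, and hence in $\delta$ |
| none | NP-hard already for $d=0$ [8] |

The base $2$ is optimal under the randomized Set Cover Conjecture. The algorithm allows a cardinality bound. It is exact for polynomially bounded integer costs and gives a $(1+\varepsilon)$-approximation for rational costs. It rests on a structure theorem, which also covers some non-TU matrices. For comparison, the direct method for TU matrices guesses the $d$ inputs that complete the rank and solves up to $m^d$ LPs.

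Our results also correct Theorem 3 of the arXiv version of [10], which asserts that the LP is exact under restricted TU. Its proof uses a stronger condition than the definition (Remark 1 and Example 1). The SSSI results of [10] are unaffected.

The algorithm combines Lovász's Pfaffian method for matroid parity [11] with sieving in characteristic two, following Björklund [12] and the odd sieving of Eiben, Koana and Wahlström [13]. The forbidden submatrices we use are closely related to the weak compatibility of Bandelt and Dress [14], and the resulting structure resembles the strip compositions of Chudnovsky and Seymour [15]. We prove the versions needed here.

Sections 2 and 3 contain the problems and preliminaries. Section 4 proves the lower bounds, and Section 5 gives the structure theorem and the algorithms. Sections 6 and 7 treat general incidence matrices and switched systems. Examples and conclusions follow.

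## 2. Problem formulations

Consider the system
$$\dot x(t)=\tilde Ax(t)+\tilde Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,$$
whose matrices have zero patterns $A$ and $B$. The pair $(A,B)$ is *structurally controllable* if some realization of these patterns is controllable. For $J\subseteq\{1,\dots,m\}$, let $B(J)$ consist of the columns indexed by $J$. Call $J$ *feasible* if $(A,B(J))$ is structurally controllable.

Input $j$ has a rational cost $c_j\ge0$. Put $c(J)=\sum_{j\in J}c_j$ and $c_{\max}=\max_jc_j$. Following [10], we consider two problems.

**Problem $\mathcal P_1$:** minimize $c(J)$ over feasible $J$.

**Problem $\mathcal P_2$:** given $k$, minimize $c(J)$ over feasible $J$ with $|J|\le k$.

Problem $\mathcal P_1$ is the case $k=m$ of $\mathcal P_2$. We adopt the following assumption throughout.

**Assumption 1.** The set of all inputs is feasible.

## 3. Preliminaries

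The state digraph has an edge $x_j\to x_i$ whenever $A_{ij}\ne0$. A *source-SCC* is a strongly connected component that no edge enters from outside. The matrix $w$ has one row per source-SCC, with $w_{ij}=1$ if input $j$ actuates a state of the $i$th source-SCC, and $w_{ij}=0$ otherwise. We identify each row with its set of inputs. A *cover* is a set of inputs that meets every row.

The generic rank, written $\operatorname{grank}$, is the size of a maximum matching between rows and columns along free entries. Over any field, it is also the rank obtained by treating these entries as independent indeterminates.

**Lemma 1** ([2, 3]). *A set $J$ is feasible if and only if it is a cover and $\operatorname{grank}[A,B(J)]=n$.*

A matrix is TU if all its minors lie in $\{0,\pm1\}$. Incidence matrices of bipartite graphs are TU, as are $0/1$ matrices with consecutive ones in every row [16].

**Definition 1** ([10]). The matrix $w$ is *restrictedly TU* if appending a row of ones gives a TU matrix.

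Let $\mathcal R$ be the family of distinct inclusion-minimal rows of $w$. A set is a cover exactly when it meets every member of $\mathcal R$. Put $N_j=\{R\in\mathcal R:j\in R\}$.

**Definition 2.** Input $j$ is *shared* if $|N_j|\ge2$. With $\mathcal S$ the set of shared inputs, define
$$d=n-\operatorname{grank}A,\qquad \delta=\operatorname{grank}[A,B(\mathcal S)]-\operatorname{grank}A .$$

Both numbers are computable by bipartite matching, and $\delta\le\min\{d,|\mathcal S|\}$.

**Remark 1.** Definition 5 of [10] states a second condition as equivalent to restricted TU: every set of rows can be signed so that its sum is a $0/1$ vector. Applied to two rows, this condition forces them to be disjoint or nested. It therefore implies $\mathcal S=\emptyset$, whereas Definition 1 allows the rows $(1,1,0)$ and $(0,1,1)$. The proof of Theorem 3 of [10] uses the signing condition.

We also use the Schwartz–Zippel lemma: a nonzero polynomial of degree at most $s$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $s/|\mathbb F|$.

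## 4. Hardness of $\mathcal P_1$ and $\mathcal P_2$

We use the Set Cover Conjecture [17] in the following randomized form. For no $\varepsilon>0$ does a bounded-error algorithm solve Set Cover on $q$ elements in time $(2-\varepsilon)^q$ times a polynomial in the input size.

**Theorem 1.** *Problem $\mathcal P_1$ is NP-hard even when costs are unit and $w$ is restrictedly TU. Under the above conjecture, no bounded-error algorithm solves these instances in time $(2-\varepsilon)^d\,\mathrm{poly}(n,m)$ for any $\varepsilon>0$.*

**Theorem 2.** *Problem $\mathcal P_1$ is W[1]-hard with parameter $d$ even when costs are unit and $w$ is TU. Under the Exponential Time Hypothesis (ETH), no deterministic algorithm solves these instances in time $f(d)(n+m)^{o(d)}$ for a computable function $f$.*

Both theorems apply to $\mathcal P_2$. Since $\delta\le d$, they also hold with $\delta$ in place of $d$. Their proofs share one construction.

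**Lemma 2.** *Let $w'$ be a $0/1$ matrix without zero rows. Let $q$ targets be given, each with a set of admissible columns of $w'$. One can construct in polynomial time a system with incidence matrix $\operatorname{diag}(1,w')$ and $d=q+1$. Its feasible sets consist of one extra input $u_0$ together with a cover of $w'$ that contains distinct admissible columns for the $q$ targets.*

**Proof.** Let $w'$ have $r$ rows. Take states $s_0,\dots,s_r,z_0,\dots,z_q$. Put self-loops at $s_1,\dots,s_r$ and edges from $s_0$ to $z_0,\dots,z_q$. Input $u_0$ actuates only $s_0$. Input $j$ actuates $s_i$ when $w'_{ij}=1$, and actuates $z_l$ when it is admissible for target $l$.

The source-SCCs are the singletons $\{s_i\}$, and $\operatorname{grank}A=r+1$. The only free entry in row $z_0$ lies in column $s_0$. A matching of all rows must therefore match $z_1,\dots,z_q$ to inputs. The remaining rows can be matched using $u_0$ and the self-loops. Lemma 1 gives the claim. $\square$

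**Proof of Theorem 1.** Take a Set Cover instance with nonempty sets, and use its $q$ elements as targets. For each set, of size $\sigma$ say, create a list of $2\sigma-1$ columns and a row for every two consecutive columns. Make the $\sigma$ columns in odd positions admissible for the $\sigma$ elements of the set, one each.

In the resulting system, every row of $w$ has consecutive ones. So does the row of ones, and hence $w$ is restrictedly TU.

The unique smallest cover of one list consists of its $\sigma-1$ even positions. Any cover containing an odd position has size at least $\sigma$, and the set of all odd positions attains this size. Thus the optimum of $\mathcal P_1$ equals $1+\sum(\sigma-1)$ plus the Set Cover optimum. Since $d=q+1$, both claims follow. $\square$

**Proof of Theorem 2.** In Multicolored Clique, a graph on $\nu$ vertices is partitioned into nonempty independent sets $V_1,\dots,V_q$, and one seeks a clique of size $q$. This problem is W[1]-hard, and under ETH it has no $f(q)\nu^{o(q)}$ algorithm [18].

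For each vertex $v$, create columns $a_v,b_v,a'_v,b'_v$ and rows $\{a_v,b_v\}$ and $\{a'_v,b'_v\}$. For each ordered pair $u,v$ of distinct nonadjacent vertices, add the row $\{b_u,a'_v\}$. This is the incidence matrix of a bipartite graph, so it is TU. For each $i$, create two targets with admissible sets $\{a_v:v\in V_i\}$ and $\{b'_v:v\in V_i\}$.

A feasible set of size at most $2\nu+1$ contains exactly one column from each of the $2\nu$ vertex rows. For every $i$, it contains $a_{u_i}$ and $b'_{v_i}$ for some $u_i,v_i\in V_i$. It then omits $b_{u_i}$ and $a'_{v_l}$, so $u_i$ and $v_l$ are equal or adjacent for all $i,l$. Hence $u_i=v_i$, and these vertices form a clique.

Conversely, given a clique of size $q$, select $a_v,b'_v$ for its vertices and $b_v,a'_v$ for all others. With the extra input, this is a feasible set of size $2\nu+1$. Finally, $d=2q+1$. $\square$

## 5. Solving $\mathcal P_1$ and $\mathcal P_2$ under restricted TU

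### 5.1. A graphical condition

We use only the absence of the following submatrices:
$$F_1=\begin{bmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\end{bmatrix},\qquad
F_2=\begin{bmatrix}1&0&1&1\\1&1&0&1\\1&1&1&0\end{bmatrix},\qquad F_3=F_2^{\top}.$$

**Definition 3.** The matrix $w$ is *threadlike* if it has none of $F_1,F_2,F_3$ as a submatrix, up to row and column permutations.

Every restrictedly TU matrix is threadlike. Indeed, $F_2$ and $F_3$ have a minor equal to $2$, and appending a row of ones to $F_1$ gives determinant $\pm2$. Thus the extra row serves to exclude $F_1$. Every matrix with at most two ones per column is also threadlike, whether or not it is TU. The condition can be tested in polynomial time.

The main results follow. Their proofs are given in the next two subsections and the Appendix.

**Theorem 3.** *Suppose $w$ is threadlike. One can construct in polynomial time a graph $G$ on $\mathcal R$, and divide its vertices into hubs and inner vertices, so that:*

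1. *every inner vertex has degree at most two;*
2. *every nonempty $N_j$ is the vertex set of a path whose internal vertices are inner;*
3. *if $N_j$ contains an inner vertex, then $j$ is shared.*

**Theorem 4.** *Suppose $w$ is threadlike and the costs are non-negative integers. A randomized algorithm solves $\mathcal P_1$ and $\mathcal P_2$ with probability at least $0.95$ in time $2^\delta\,\mathrm{poly}(n,m,c_{\max})$.*

*For non-negative rational costs, it finds a $(1+\varepsilon)$-approximation with the same probability, in time $2^\delta$ times a polynomial in the input size and $1/\varepsilon$. Every returned set is feasible and obeys the cardinality bound.*

For $\mathcal P_1$ there is also a deterministic method with a worse dependence on $\delta$.

**Proposition 1.** *If $w$ is threadlike, then $\mathcal P_1$ with non-negative rational costs reduces to at most $(m+1)^\delta$ weighted matching problems, each constructible in polynomial time.*

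### 5.2. Analysis of the incidence matrix

In this subsection, rows are members of $\mathcal R$, so no row contains another. For distinct rows $R,S,T$, say that $S$ *lies between* $R$ and $T$ if
$$\emptyset\ne R\cap T\subseteq S\subseteq R\cup T.$$
A row is *inner* if it lies between two others, and is a *hub* otherwise. Two rows are adjacent in $G$ if they intersect and no row lies between them.

**Lemma 3.** *Suppose $w$ is threadlike and three distinct rows have a common input. Then one of them contains the intersection of the other two, and any such row lies between the other two.*

**Proof.** If the first claim failed, each pair of rows would have an input outside the third row. With the common input, this gives $F_2$.

Now let $R\cap T\subseteq S$. Since $F_1$ is absent, one of the three rows is contained in the union of the other two. If $R\subseteq S\cup T$, then $R\subseteq S\cup(R\cap T)=S$, which is impossible. The same argument excludes $T$. Hence $S\subseteq R\cup T$. $\square$

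**Lemma 4.** *If $w$ is threadlike, every inner row has at most two neighbors in $G$.*

**Proof.** Fix an inner row $S$. The *trace* of another row meeting $S$ is its intersection with $S$. It is a nonempty proper subset of $S$. Traces have two properties.

(a) *Two traces are nested, are disjoint, or have union $S$.* If they intersect, this follows by applying Lemma 3 to their rows and $S$.

(b) *No trace contains two disjoint traces.* Suppose $R\cap S$ contains the disjoint traces of $T_1$ and $T_2$. By Lemma 3, $R\subseteq S\cup T_i$ for $i=1,2$. An input of $R\setminus S$ therefore lies in both $T_1$ and $T_2$. Take this input and one input from each $T_i\cap S$. On the rows $R,S,T_1,T_2$, these three columns form $F_3$, a contradiction.

Suppose $S$ has three neighbors $T_1,T_2,T_3$, with traces $t_1,t_2,t_3$. No two of these traces are nested: if $t_1\subseteq t_2$, then $T_2$ lies between $S$ and $T_1$ by Lemma 3. Moreover, $t_1\cap t_2=\emptyset$ and $t_1\cup t_3=S$ would imply $t_2\subseteq t_3$. By (a) and symmetry, only two cases remain.

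**Case i: every two of the traces have union $S$.** Choose an input from each $S\setminus t_i$. It lies in the other two traces, so the rows $S,T_1,T_2,T_3$ contain $F_3$, a contradiction.

**Case ii: the traces are pairwise disjoint.** Since $S$ is inner, there are traces $\rho,\rho'$ with union $S$. If every $t_i$ is contained in $\rho$ or disjoint from it, then two of the $t_i$ lie in the same one of $\rho,\rho'$. This contradicts (b).

Otherwise, by (a), some trace, say $t_1$, satisfies $\rho\subseteq t_1$ or $\rho\cup t_1=S$. In the first case $t_2,t_3\subseteq\rho'$, and in the second $t_2,t_3\subseteq\rho$. Both contradict (b). $\square$

**Proof of Theorem 3.** Statement 1 is Lemma 4. Statement 3 holds because an inner row is contained in the union of two other rows.

For statement 2, we claim that any distinct $R,T\in N_j$ are joined by a path whose internal vertices are inner members of $N_j$. Use induction on $|R\triangle T|$. If $R$ and $T$ are not adjacent, some row $S$ lies between them. It is inner and contains $j$. The nonempty sets $R\triangle S$ and $S\triangle T$ partition $R\triangle T$, so induction applies to both pairs. Joining the two paths and removing repetitions proves the claim.

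By Lemma 3, $N_j$ contains at most two hubs. If it is nonempty and contains no inner row, the claim shows that it is a vertex or an edge.

Otherwise, the claim shows that the inner rows of $N_j$ induce a connected subgraph, and that each hub of $N_j$ is adjacent to this subgraph. By Lemma 4, the subgraph is a cycle or a path. A cycle has no further neighbors, and deleting one of its edges gives the required path. For a path, the degree bound forces the hubs to extend it at its ends, with at most one on each side. $\square$

### 5.3. Analysis of the algorithm

Call a component of the subgraph induced by the inner vertices a *thread*. A thread is a path or a cycle and has at most two neighboring hubs. An *interval* is a nonempty connected subset of a thread. By Theorem 3, each $N_j$ meets at most one thread. If it does, the intersection is an interval, and the hubs in $N_j$ are neighbors of that thread. Let $\mathcal H$ be the set of hubs.

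We need the following form of the Pfaffian method of [11], proved in the Appendix.

**Lemma 5.** *Let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|>2t$. Let $f_i,g_i$ be linear forms in $\theta_1,\dots,\theta_N$, and let $a_i,b_i,b'_i,e_i\in\mathbb F$. The coefficient of $\theta_1\cdots\theta_N$ in*
$$\prod_{i=1}^t\,(a_i+b_if_i+b'_ig_i+e_if_ig_i)$$
*can be computed in polynomial time.*

**Proof of Theorem 4.** First let the costs be integers. Choose the smallest field $\mathbb F$ of characteristic two with
$$|\mathbb F|\ge100(n+m)^2(c_{\max}+1).$$

**Step 1: the rank condition.** Give the free entries of $A$ and $B$ independent uniform values in $\mathbb F$, obtaining $\bar A$ and $\bar B$. Report the value $\infty$ unless
$$\operatorname{rank}\bar A=n-d,\qquad \operatorname{rank}[\bar A,\bar B(\mathcal S)]=n-d+\delta. \tag{1}$$
Let the rows of $L\in\mathbb F^{d\times n}$ form a basis of the left kernel of $\bar A$, with the last $d-\delta$ rows spanning the left kernel of $[\bar A,\bar B(\mathcal S)]$. Put $Q=L\bar B$. Then
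$$Q_{ij}=0\qquad\text{for } i>\delta,\ j\in\mathcal S. \tag{2}$$

The matrix $[\bar A,\bar B(J)]$ has rank $n$ exactly when $\det Q(D)\ne0$ for some $D\subseteq J$ with $|D|=d$. Here the empty determinant is $1$. Such a set $D$ always certifies that $\operatorname{grank}[A,B(J)]=n$. Conversely, fix a feasible $J$. By Schwartz–Zippel applied to three minors, (1) holds and such a $D$ exists with probability at least $1-3n/|\mathbb F|$.

**Step 2: the covering condition.** A *tile* is a triple $(j,I,Z)$, where $j$ is an input, $I\subseteq N_j$ is an interval or is empty, and $Z\subseteq N_j\cap\mathcal H$. A *configuration* is a set of tiles such that:

- every inner row belongs to $I$ for exactly one tile;
- every hub belongs to $Z$ for exactly one tile;
- each input has at most one tile with $I=\emptyset$.

Let $\mu_j$ count the tiles of input $j$. For every configuration, $\{j:\mu_j>0\}$ is a cover.

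Conversely, every cover $J$ has a configuration in which $\mu$ is the indicator vector of $J$. To construct it, choose for each thread a minimal subset of $J$ covering that thread. Order the corresponding intervals, and remove from each the vertices of the earlier ones. None of the original intervals contains another, so vertices are removed only from the ends. By minimality, each remainder is nonempty. The remainders therefore partition the thread into intervals. Give all other inputs of $J$ the set $I=\emptyset$, and assign each hub to one input of $J$ belonging to it. No input serves two threads, so each has exactly one tile.

**Step 3: a generating polynomial.** Introduce variables $y_{j,I,Z}$ for tiles, $\xi_j$ for inputs and $\theta_H$ for hubs, together with $\alpha,\beta,\zeta_1,\dots,\zeta_d$. Write $\theta^Z=\prod_{H\in Z}\theta_H$, and put
$$\ell_j=\sum_{i=1}^dQ_{ij}\zeta_i,\qquad \omega_j=\alpha^{c_j}\beta\,(1+\xi_j\ell_j).$$
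For inputs $j$, intervals $I$ and threads $K$, define
$$E_j=1+\omega_j\sum_{Z\subseteq N_j\cap\mathcal H}y_{j,\emptyset,Z}\,\theta^Z,$$
$$P_I=\sum_{j:\,I\subseteq N_j}\omega_j\sum_{Z\subseteq N_j\cap\mathcal H}y_{j,I,Z}\,\theta^Z,\qquad E_K=\sum_{\Pi}\prod_{I\in\Pi}P_I,$$
where $\Pi$ ranges over the partitions of $K$ into intervals. Let $\Psi_{C,\kappa}(y,\xi)$ be the coefficient of
$$\alpha^C\beta^\kappa\,\theta^{\mathcal H}\,\zeta_1\cdots\zeta_d$$
in $\Phi=\prod_jE_j\prod_KE_K$.

The terms whose hub monomial is $\theta^{\mathcal H}$ correspond to configurations. In characteristic two, $\ell_j^2=\sum_iQ_{ij}^2\zeta_i^2$ contributes no multilinear term, and permanents equal determinants. Consequently,
$$\Psi_{C,\kappa}=\sum_{\mathcal C}y^{\mathcal C}\sum_{|D|=d}\det Q(D)\prod_{j\in D}\mu_j\xi_j. \tag{3}$$
Here $\mathcal C$ ranges over configurations with $\sum_jc_j\mu_j=C$ and $\sum_j\mu_j=\kappa$, and $y^{\mathcal C}$ is the product of their tile variables. Distinct pairs $(\mathcal C,D)$ give distinct monomials, so they cannot cancel.

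If $\Psi_{C,\kappa}\ne0$, then the inputs of some configuration in (3) include a set $D$ with $\det Q(D)\neq0$. They form a feasible set of cost at most $C$ and size at most $\kappa$. Conversely, if $J$ is feasible and Step 1 succeeds for $J$, then Step 2 gives $\Psi_{c(J),|J|}\ne0$.

Assign independent uniform values to $y$ and $\xi$. Report the least $C$ for which some $\Psi_{C,\kappa}$ with $\kappa\le k$ is nonzero at this point, or $\infty$ if there is none. The reported value is never below the optimum. A configuration has at most $n+m$ tiles, so (3) has degree at most $2n+m$. The value therefore equals the optimum with probability at least
$$1-(5n+m)/|\mathbb F|. \tag{4}$$

**Step 4: evaluation.** Give values also to $\alpha,\beta,\zeta_1,\dots,\zeta_\delta$, and work modulo the squares of the remaining variables. We check that every factor of $\Phi$ has the form required by Lemma 5.

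- If $j$ is shared, then $\omega_j$ is a scalar by (2), and $E_j$ involves at most two hub variables.
- If $j$ is not shared, then $E_j$ involves at most one hub variable and the linear form $\sum_{i>\delta}Q_{ij}\zeta_i$.
- All inputs occurring in $E_K$ are shared, by Theorem 3. Thus $E_K$ involves only the variables of the at most two hubs adjacent to $K$.

To compute $E_K$, list its vertices in order along the thread and use
$$E(\emptyset)=1,\qquad E(W)=\sum_IP_I\,E(W\setminus I),$$
where $I\subseteq W$ ranges over intervals containing the first vertex of $W$. Then $E_K=E(K)$. For both paths and cycles, every set reached is consecutive in the list, so there are $O(|K|^2)$ subproblems.

Lemma 5 now evaluates, in polynomial time, the coefficient
$$\Lambda(\alpha,\beta,\zeta_1,\dots,\zeta_\delta)$$
of $\theta^{\mathcal H}\zeta_{\delta+1}\cdots\zeta_d$ in $\Phi$.

For each $e\in\{0,1\}^\delta$, interpolate $\Lambda(\alpha,\beta,\tau e)$ in $\alpha,\beta,\tau$. Its degrees are at most $(n+m)c_{\max}$, $n+m$ and $n+m$, respectively. Add the coefficients of $\alpha^C\beta^\kappa\tau^\delta$ over all $e$. A monomial of degree $\delta$ in $\zeta_1,\dots,\zeta_\delta$ that omits a variable is counted an even number of times. Only $\zeta_1\cdots\zeta_\delta$ survives, so the sum is $\Psi_{C,\kappa}$. This takes time $2^\delta\,\mathrm{poly}(n,m,c_{\max})$.

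**Step 5: recovering a solution.** An input can be discarded by setting $\omega_j=0$. If the reported value is finite, consider the inputs in turn. Discard an input if a fresh run without it reports the same value.

If all runs are correct, the remaining set contains an optimal solution. It equals that solution, since any additional input would have been discarded. By (4), the probability of an error in the $m+1$ runs is at most $0.05$. We check Lemma 1 and the cardinality bound before returning the set.

For rational costs, try every input cost $c^\circ$ as the largest cost in an optimal solution. Discard the more expensive inputs. If $c^\circ>0$, replace each remaining cost by $\lceil mc_j/(\varepsilon c^\circ)\rceil$. These integers are at most $\lceil m/\varepsilon\rceil$. For the correct guess, rounding increases the cost of the solution by at most $\varepsilon c^\circ$, which is at most $\varepsilon$ times the optimum. Return the cheapest solution found. $\square$

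## 6. Solutions in the general case

The algorithm tolerates source-SCCs that violate the condition on $w$.

**Corollary 1.** *Suppose $w$ becomes threadlike after deleting $h$ given rows, and define $\delta$ using the remaining rows. Then the conclusions of Theorem 4 hold for the original system with $2^{\delta+h}$ in place of $2^\delta$.*

**Proof.** Build $\Phi$ from the remaining rows. For each subset of the $h$ deleted rows, set $\omega_j=0$ for all inputs belonging to those rows. Add the resulting values of (3), using the same random choices throughout. A configuration whose inputs miss exactly $s$ deleted rows is counted $2^s$ times. Thus precisely the configurations that cover all deleted rows survive. The rest of the proof is unchanged. $\square$

## 7. Switched system case

Consider a switched structured system with modes $(A_i,B_i)$, $i=1,\dots,p$, whose free entries are independent. Put $\hat B=[B_1,\dots,B_p]$. Problems $\mathcal P_4$ and $\mathcal P_5$ of [10] seek a cheapest set of columns of $\hat B$ ensuring structural controllability, without and with a bound on its size, respectively.

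By [19], a set $J$ of columns is feasible exactly when it actuates every source-SCC of the union of the state digraphs and
$$\operatorname{grank}[A_1,\dots,A_p,\hat B(J)]=n.$$
Define $w$ and $\mathcal S$ from the union digraph and $\hat B$, and put
$$\hat\delta=\operatorname{grank}[A_1,\dots,A_p,\hat B(\mathcal S)]-\operatorname{grank}[A_1,\dots,A_p].$$

**Corollary 2.** *If $w$ is threadlike, then Theorem 4 holds for $\mathcal P_4$ and $\mathcal P_5$, and Proposition 1 holds for $\mathcal P_4$. Here $\hat\delta$ replaces $\delta$, $m$ counts the columns of $\hat B$, and the polynomial factors may also depend on $p$.*

**Proof.** Once $w$ is given, both algorithms use $A$ only in the rank condition, and neither requires it to be square. Replace it by $[A_1,\dots,A_p]$. $\square$

## 8. Illustrative examples

**Example 1.** Apply Lemma 2 with unit costs to
$$w'=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix},$$
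with one target for which inputs $1$ and $3$ are admissible. The resulting incidence matrix is restrictedly TU. A feasible set must contain $u_0$ and meet each of $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, so the optimum is $3$.

The LP of [10] can select $u_0$ fully and each other input to extent $1/2$, matching the target half to input $1$ and half to input $3$. This has value $5/2$, so the LP is not exact. Only input $2$ is shared, and it adds no generic rank. Hence $\delta=0$, and Proposition 1 solves the instance by one weighted matching.

**Example 2.** Consider nine inputs and the rows
$$R_1=\{1,2,3,6,7\},\quad R_2=\{2,3,4\},\quad R_3=\{3,4,5\},\quad R_4=\{6,8\},\quad R_5=\{7,9\}.$$
Only input $3$ belongs to three rows, and $R_2$ lies between $R_1$ and $R_3$. The matrix is therefore threadlike. The graph $G$ consists of the path $R_1R_2R_3$ and the edges $R_1R_4$ and $R_1R_5$. Its only thread is $\{R_2\}$.

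Apply Lemma 2 with four targets, admissible for inputs $1,5,8,9$, respectively. Then $d=5$ but $\delta=0$. Making input $3$ admissible for any of these targets raises $\delta$ to $1$.

## 9. Conclusions

Restricted TU leaves constrained input selection NP-hard, but it separates the problem from the ordinary TU case. For polynomially bounded integer costs, it gives a randomized algorithm whose only exponential factor is $2^\delta$, and this base is optimal under the randomized Set Cover Conjecture. Under ordinary TU, the problem is W[1]-hard. It remains open whether the same running time can be achieved deterministically, or exactly for costs written in binary. We also do not know whether excluding $F_1$ alone suffices for Theorem 4.

## Appendix: Proofs of Lemma 5 and Proposition 1

**Proof of Lemma 5.** Replace every $a_i$ by $a_i+\gamma$. The desired coefficient becomes a polynomial in $\gamma$ of degree at most $t$. It can be interpolated from $t+1$ values at which every $a_i+\gamma$ is nonzero. After scaling, we may therefore assume that all $a_i=1$. If $N$ is odd, add a variable $\theta_0$ and a factor $1+\theta_0$. Thus we may also assume that $N$ is even.

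Work modulo the squares of the variables. Every linear form then has square zero, so
$$1+bf+b'g+efg=(1+bf)(1+b'g)\bigl(1+(e+bb')fg\bigr).$$
Collect the linear factors as $\prod_s(1+h_s)$. Only its terms of even degree matter. Their sum is $\prod_{s<s'}(1+h_sh_{s'})$, because every set of even size has an odd number of pairings.

It remains to handle a product of factors $1+uv$, where $u=\sum_au_a\theta_a$ and $v=\sum_bv_b\theta_b$. Repeated use of $(1+uv')(1+uv'')=1+u(v'+v'')$ gives
$$1+uv=\prod_{a<b}\bigl(1+(u_av_b+u_bv_a)\theta_a\theta_b\bigr).$$
The whole product is therefore $\prod_{a<b}(1+\Omega_{ab}\theta_a\theta_b)$, where $\Omega=\sum(uv^\top+vu^\top)$ is an alternating matrix. The required coefficient is the Pfaffian of $\Omega$. Its square is $\det\Omega$, so it equals $(\det\Omega)^{|\mathbb F|/2}$. $\square$

**Proof of Proposition 1.** In a feasible set $J$, choose a basis $J_0$ of the shared columns modulo the generic column space of $A$. Then $|J_0|\le\delta$, and $J_0\cup(J\setminus\mathcal S)$ satisfies the rank condition. Try each of the at most $(m+1)^\delta$ candidates for $J_0$. Pay for it and set its costs to zero.

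Start with the bipartite graph between the state rows and the columns of $A$, of $J_0$ and of all unshared inputs. Edges at an unshared input vertex $u_j$ cost $c_j$, and all other edges cost zero. Add the hubs as vertices, together with the following vertices and edges.

- For each unshared input $j$, add a vertex $u'_j$. Join it at zero cost to $u_j$ and to the hub in $N_j$, if there is one.
- For each input $j$ meeting no thread, attach a pendant edge of cost $c_j$ to each hub in $N_j$. If there are two such hubs, also join them at cost $c_j$.
- For a thread $K$ and a set $Z$ of its neighboring hubs, let $\varphi_K(Z)$ be the least cost of covering $K\cup Z$ by inputs meeting $K$. The recursion in Step 4 computes this value with minima and sums. Add a vertex $v_K$ and join it to each neighboring hub $H$ at cost $\varphi_K(\{H\})-\varphi_K(\emptyset)$. If there are two neighboring hubs $H,H'$, also join them at cost $\varphi_K(\{H,H'\})-\varphi_K(\emptyset)$.

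Find a cheapest matching that saturates the state rows, the unshared input vertices $u_j$ and the hubs. Add $\sum_K\varphi_K(\emptyset)$ to its cost.

The edges of one thread pairwise intersect, so at most one is used. Also, if $u'_j$ is matched to a hub, then $u_j$ is matched to a state row and has been paid for. Thus the matching, together with $J_0$, gives a feasible selection whose modified cost is at most the computed value.

Conversely, take $J$ and $J_0$ as above. Match the state rows using the columns of $A$ and of $J_0\cup(J\setminus\mathcal S)$, and match each unused $u_j$ to $u'_j$. Assign each hub to an input of $J$ belonging to it. Hubs assigned to inputs meeting a thread use the corresponding edge of that thread. A hub assigned to an unshared input already matched to a state row uses $u'_j$. Every other hub uses an edge of its assigned input. Each input is charged at most once, so the value is at most the modified cost of $J$. Minimizing over $J_0$ gives the optimum. $\square$
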